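\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\osc}{osc}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Incentive Compatibility in Evidence Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evidence market pays traders for evidence as well as forecasts, and it can
settle itself by a softmax lottery over the evidence collected. The main theorem
of Hossain, Andrade, Zang and Chen says that a true forecast together with all of
one's evidence is optimal under external resolution, and $\varepsilon$-optimal
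under the lottery at a suitable temperature $\tau$. We give a short,
self-contained proof. It evaluates the honest trade and the deviation against one
payoff vector, which removes the need for continuity estimates on entropy and
relative entropy. The only derivative it uses is the slope of the logistic
function. The resulting bound is also stronger: under the original hypotheses,
withholding $W$ of the $K$ pieces needed for resolution gains at most
$\beta_0W/(K\tau^2)$, where $\beta_0$ is the initial liquidity. This is
independent of the number of outcomes, and the constant cannot be lowered.
\end{abstract}

\section{Introduction}

A prediction market produces a forecast without recording the grounds for it, and
it relies on the outside world to announce an outcome. The evidence markets of
\citet{hossain2026} are designed to do better on both counts. Traders may attach
evidence to a forecast, and they are paid for it through a fall in the liquidity
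parameter of a logarithmic market scoring rule (LMSR). When no external outcome
exists, as in deciding which language model is best at a task, the winner is drawn
by a lottery that favours the alternatives best supported by the evidence.

The lottery gives a trader some control over the event she is betting on, since
she can hold evidence back. The central result of \citet[Theorem~2]{hossain2026}
is that this control is worth little. Their proof has two stages. The first bounds
the change in the trader's belief by analysing the Jacobian of the softmax. The
second splits her payoff into a relative entropy and an entropy, bounds all
beliefs away from the boundary of the simplex, and applies a gradient estimate and
the mean value theorem to each part. With $n$ alternatives, a trader who holds the
evidence set $E_t$ is shown to gain at most\footnote{In their notation the last
factor is $L_{\mathrm{KL}}+L_H=3C+2$, with $C=\log n+1/\tau$.}
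\begin{equation}\label{eq:old}
  \frac{\beta_0|E_t|}{K\tau}\Big(3\log n+2+\frac{3}{\tau}\Big).
\end{equation}

\paragraph{Our Contribution:}
We shorten both stages. For the first, the probability of any \emph{set} of
outcomes is a logistic function of a single number, so the sensitivity bound is a
one-dimensional fact (Section~\ref{sec:beliefs}). For the second, an honest trader
could always copy the deviator's forecast, and she would then be paid at least as
much in every outcome. A deviation can therefore profit only by moving probability
between the entries of one fixed payoff vector. The gain is at most the mass moved
times the spread of that vector (Section~\ref{sec:payoff}). This proves the whole
theorem and replaces \eqref{eq:old} by $\beta_0|E_t|/(K\tau^2)$, which is smaller
by a factor of more than three for every choice of parameters.
Section~\ref{sec:model} sets out the model, and Section~\ref{sec:practical} shows
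that the new bound is sharp. No result of \citet{hossain2026} is assumed.

\section{Related Work}

\paragraph{Evidence markets and scoring rules:}
The mechanism, the payoff decomposition and the incentive theorem are due to
\citet{hossain2026}, and theirs is the only earlier proof we know. They build on
the LMSR of \citet{hanson2003,hanson2007} and on its cost-function form
\citep{chen2007}. Our use of a fixed payoff vector is an instance of the standard
fact that a proper score is a supporting hyperplane of its convex expected-score
function \citep{gneiting2007}.

\paragraph{Limited influence on the outcome:}
The softmax lottery is the exponential mechanism of \citet{mcsherry2007}. We borrow
their principle that an agent who can barely change the distribution of outcomes
can barely gain by lying. The principle concerns a fixed utility for each outcome,
whereas here the payment also depends on the forecast and the evidence submitted.
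The comparison in Section~\ref{sec:payoff} reduces our setting to theirs.
\citet{chakraborty2016} study markets whose traders affect the outcome.
\citet{oesterheld2023} bound the inaccuracy of a forecaster who influences events
by a related product of her influence and the size of the score's gradient.

\paragraph{Softmax sensitivity:}
The inequality in Theorem~\ref{thm:sensitivity} is not new. It is Theorem~1 of
\citet{hossain2026}, stated in terms of the number of pieces withheld, and it also
follows from the sharp comparison of total variation with Hilbert's projective
metric in \citet[Theorem~5.1]{cohen2023}. We prove it directly.

\section{Model}\label{sec:model}

\paragraph{Evidence and Beliefs:}
There are $n\ge2$ alternatives, and traders arrive one at a time. Trader $t$ finds
a public record $E^{total}_{t-1}$ and a standing forecast $q_{t-1}$ with positive
entries. She holds a set $E_t$ of further pieces of evidence, and submits a subset
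$E'_t\subseteq E_t$ along with a forecast $\hat q$. We write $q_t(E'_t)$ for her
true belief about the outcome when she submits $E'_t$. It does not depend on
$\hat q$. A quality function $r\ge0$ on evidence sets is monotone under inclusion,
and $R_t=r(E^{total}_t)$. The liquidity $\beta(R)$ is positive and non-increasing
in $R$, and $\beta_0=\beta(R_0)$.

\begin{definition}[Evidence-Augmented LMSR]\label{def:payoff}
If the outcome is $\omega$, the trade $(\hat q,E'_t)$ pays
\[
  \beta\big(r(E^{total}_{t-1}\cup E'_t)\big)\log\hat q^{\,\omega}
  -\beta(R_{t-1})\log q_{t-1}^{\omega}.
\]
Its expectation over $\omega\sim q_t(E'_t)$ is denoted $U(\hat q,E'_t)$.
\end{definition}

\paragraph{Market Resolution:}
Under \emph{exogenous} resolution the outcome is an external event, and $q_t(E'_t)$
is the same for all $E'_t$. The other case is as follows.

\begin{definition}[Endogenous Resolution]\label{def:endogenous}
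Each piece of evidence either supports or refutes each alternative. The market
closes when the record has $K$ pieces. If $\theta_i\in[0,1]$ is the fraction of
them that support $i$, then $i$ wins with probability
$\sigma^i=e^{\theta_i/\tau}/\sum_j e^{\theta_j/\tau}$, where $\tau>0$.
\end{definition}

The trader is uncertain about the final record, and her belief is the expectation
of $\sigma$. We treat withholding exactly as in the proof of
\citet[Theorem~1]{hossain2026}. All of $E_t$ fits in the record. If she withholds
$W=|E_t\setminus E'_t|$ pieces, later arrivals fill those $W$ places and the other
$K-W$ pieces of the final record are unchanged. Nothing is assumed about which
alternatives the later arrivals support.

\paragraph{Notation:}
Logarithms act on vectors entrywise, and $\osc(v)=\max_i v^i-\min_i v^i$. The
entropy $H(u)=-\ip{u}{\log u}$ is non-negative and vanishes only at point masses.
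The relative entropy $\KL{u}{v}=\ip{u}{\log u-\log v}$ is non-negative and vanishes
only when $u=v$ (Gibbs' inequality). Outcomes of probability zero are omitted from
expectations.

\section{Beliefs under Endogenous Resolution}\label{sec:beliefs}

We need two facts about the lottery: it is never very lopsided, and a few pieces of
evidence cannot move it far.

\begin{lemma}\label{lem:range}
Every true belief $q$ under endogenous resolution has positive entries and
satisfies $\osc(\log q)\le1/\tau$.
\end{lemma}
\begin{proof}
Scores lie in $[0,1]$, so $0<\sigma^i\le e^{1/\tau}\sigma^j$ for all $i,j$. Take
expectations.
\end{proof}

\begin{theorem}\label{thm:sensitivity}
If $W$ pieces are withheld, then $\|q_t(E_t)-q_t(E'_t)\|_1\le W/(K\tau)$.
\end{theorem}
\begin{proof}
The $\ell_1$ distance between two distributions is twice the largest difference
between the probabilities they give to a set. Fix a nonempty proper subset $A$ of
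the alternatives, and fix the later arrivals. The lottery selects from $A$ with
probability $1/(1+e^{-y})$, where
\[
  y=\log\sum_{i\in A}e^{\theta_i/\tau}-\log\sum_{i\notin A}e^{\theta_i/\tau}.
\]
Replacing $W$ pieces changes each $\theta_i$ by at most $W/K$, and hence each of
the two logarithms by at most $W/(K\tau)$. The logistic function has slope at most
$1/4$, so the probability of $A$ changes by at most $W/(2K\tau)$. Now average over
the later arrivals.
\end{proof}

\section{Payoff Mechanism}\label{sec:payoff}

\subsection{Direct Reports}

Fix the trader and a subset $E'_t\subseteq E_t$. Write $q=q_t(E_t)$ and
$q'=q_t(E'_t)$ for her two beliefs, and
\[
  a=\beta(R_{t-1}),\qquad
  b'=\beta\big(r(E^{total}_{t-1}\cup E'_t)\big),\qquad
  b=\beta\big(r(E^{total}_{t-1}\cup E_t)\big)
\]
for the liquidity before her trade, after partial submission and after full
submission. Monotonicity of $r$ and $\beta$ gives $0<b\le b'\le a\le\beta_0$.

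\begin{theorem}\label{thm:main}
The following hold for every $E'_t\subseteq E_t$ and every forecast $\hat q$.
\begin{enumerate}
\item[(a)] The unique best forecast to submit with $E'_t$ is $q'$. With
$x=a-b'\ge0$, it earns
\[
  U(q',E'_t)=a\,\KL{q'}{q_{t-1}}+x\,H(q').
\]
\item[(b)] Under exogenous resolution,
\[
  U(q,E_t)-U(\hat q,E'_t)=b'\,\KL{q}{\hat q}+(b'-b)\,H(q)\ge0.
\]
The inequality is strict if $\hat q\ne q$. It is also strict if $b'>b$ and $q$ is
not a point mass.
\item[(c)] Under endogenous resolution,
\begin{equation}\label{eq:general}
  U(\hat q,E'_t)-U(q,E_t)\le
  \frac{aW}{2K\tau}\Big(\frac1\tau+\osc(\log q_{t-1})\Big).
\end{equation}
In particular, if $q_{t-1}$ is uniform or is an earlier trader's true belief, then
\begin{equation}\label{eq:new}
  U(\hat q,E'_t)-U(q,E_t)\le\frac{\beta_0W}{K\tau^2},
\end{equation}
which is at most $\varepsilon$ whenever $\tau\ge\sqrt{\beta_0|E_t|/(K\varepsilon)}$.
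\end{enumerate}
\end{theorem}

\begin{proof}
Let $g=b'\log q'-a\log q_{t-1}$ be the vector of payoffs of the trade $(q',E'_t)$.
Expanding the definitions of $D$ and $H$ gives
\begin{align}
  U(\hat q,E'_t)&=\ip{q'}{g}-b'\,\KL{q'}{\hat q},\label{eq:dev}\\
  U(q,E_t)&=\ip{q}{g}+b'\,\KL{q}{q'}+(b'-b)\,H(q).\label{eq:honest}
\end{align}
Part (a) follows from \eqref{eq:dev} and $g=a(\log q'-\log q_{t-1})-x\log q'$. For
(b), put $q'=q$ and subtract \eqref{eq:dev} from \eqref{eq:honest}.

For (c), discard the non-negative terms in $D$ and $H$ to get
\[
  U(\hat q,E'_t)-U(q,E_t)\le\ip{q'-q}{g}\le\tfrac12\|q'-q\|_1\,\osc(g).
\]
The last step holds because the entries of $q'-q$ sum to zero, so we may shift $g$
by a constant until its entries lie in $[-\osc(g)/2,\osc(g)/2]$.
Theorem~\ref{thm:sensitivity} gives $\|q'-q\|_1\le W/(K\tau)$, and
Lemma~\ref{lem:range} gives $\osc(g)\le b'/\tau+a\osc(\log q_{t-1})$. Since
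$b'\le a$, this proves \eqref{eq:general}. If $q_{t-1}$ is uniform or a true
belief, then $\osc(\log q_{t-1})\le1/\tau$ by the same lemma, and \eqref{eq:new}
follows.
\end{proof}

This contains Theorem~2 of \citet{hossain2026}, and two points of the comparison
deserve mention. First, their statement calls full submission strictly optimal
under exogenous resolution, setting point masses aside in a footnote. Part (b)
gives the exact condition. The requirement $b'>b$ cannot be dropped, because
evidence that leaves the liquidity unchanged leaves the payoff unchanged. Second,
the hypothesis of \eqref{eq:new} is the one their proof uses when it takes
$q_{t-1}$ to be a true belief. Bound \eqref{eq:general} does without it, and still
tends to zero as $\tau\to\infty$ for any fixed $q_{t-1}$.

\subsection{The Market-Maker Form}

For completeness we recall how the guarantee passes to share trading. The argument
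is that of \citet[Theorem~3 and Proposition~1]{hossain2026}. With outstanding
shares $s$ and quality $R$, the market maker uses the cost function
$C(s;R)=\beta(R)\log\sum_i e^{s^i/\beta(R)}$ and quotes prices $\pi(s;R)$
proportional to $e^{s^i/\beta(R)}$. A trader who buys shares $z$ and raises the
quality to $R'$ is charged $C(s+z;R')-C(s;R)$, and collects $z^\omega$ at
resolution.

\begin{corollary}\label{cor:amm}
Such a trade has the payoff of Definition~\ref{def:payoff} with
$q_{t-1}=\pi(s;R)$ and $\hat q=\pi(s+z;R')$. Every forecast with positive entries
is reached by some $z\ge0$, so Theorem~\ref{thm:main} applies to traders with such
beliefs. In either form of the market, a platform that starts from the uniform
forecast loses at most $\beta_0\log n$.
\end{corollary}
\begin{proof}
Apply $\beta(R)\log\pi^\omega(s;R)=s^\omega-C(s;R)$ before and after the trade and
subtract. To reach $\hat q$, take $z=\beta(R')\log\hat q-s+c\mathbf 1$ with $c$
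large. The payoffs of traders $1,\dots,T$ telescope to
$\beta(R_T)\log q_T^\omega+\beta_0\log n$, whose first term is non-positive.
\end{proof}

\section{Practical Considerations}\label{sec:practical}

A platform must fix $\tau$ before trading begins. Since $|E_t|\le K$, the choice
$\tau=\sqrt{\beta_0/\varepsilon}$ works in \eqref{eq:new} for all traders at once.
One example shows how far this guarantee can be pushed. It is not needed for the
proof above.

\begin{proposition}\label{prop:sharp}
(i) The right side of \eqref{eq:new} cannot be multiplied by any constant smaller
than $1$. (ii) If $q_{t-1}$ is unrestricted, the gain from withholding is unbounded
at every fixed $\tau$.
\end{proposition}
\begin{proof}
Take $n=2$, an empty record and $r\equiv0$, so that $a=b=b'=\beta_0$. The trader
holds $W\ge1$ pieces that support only alternative~2, and she is sure that all
other pieces will support only alternative~1. Put $w=W/K$, and let $p_u$ be the
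distribution whose log-odds for alternative~1 are $u$. For $E'_t=\emptyset$ we have
$q'=p_{1/\tau}$ and $q=p_{(1-2w)/\tau}$. By Theorem~\ref{thm:main}(a), withholding
gains
\[
  G=\beta_0\big[\KL{q'}{q_{t-1}}-\KL{q}{q_{t-1}}\big].
\]

For (i), let $q_{t-1}=p_{-1/\tau}$. This is the true belief of a predecessor who
holds no evidence and expects every piece to support only alternative~2. With
$\psi(u)=\log(1+e^u)$ we have $\KL{p_u}{p_v}=\psi(v)-\psi(u)-\psi'(u)(v-u)$, and
$\psi''(u)=\frac14+O(u^2)$. Hence $\KL{p_u}{p_v}=(u-v)^2/8+O(\tau^{-4})$ for
$|u|,|v|\le1/\tau$, and
\[
  G=\frac{\beta_0w}{\tau^2}\Big(1-\frac w2\Big)+O(\beta_0\tau^{-4}).
\]
Let $\tau\to\infty$ and then $w\to0$.

For (ii), let $q_{t-1}=p_{-L}$, and let $\delta>0$ be the extra probability that
$q'$ gives to alternative~1 compared with $q$. Then
$G=\beta_0[H(q)-H(q')+\delta L]$, which tends to infinity with $L$.
\end{proof}

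Part (ii) explains why a temperature chosen in advance needs some hypothesis on
the standing forecast. The platform can enforce that hypothesis by accepting only
forecasts with $\osc(\log\hat q)\le1/\tau$. By Lemma~\ref{lem:range} no true belief
is ever refused, and \eqref{eq:new} then holds however the earlier traders behaved.

\section{Discussion}

Incentive compatibility in an evidence market comes down to one product.
Withholding moves at most $W/(2K\tau)$ of probability, and the payoffs among which
it moves differ by at most $2\beta_0/\tau$. The terms in $\log n$ in
\eqref{eq:old} come from bounding the size of the logarithmic scores, when only
their spread matters. Working with the spread also lowers the temperature needed
for small $\varepsilon$ from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$.

We have kept the modelling assumptions of the original theorem: evidence can be
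withheld but not forged, and the rest of the record does not react to a trade.
Proposition~\ref{prop:sharp} also shows that, in the worst case, this mechanism can
make $\varepsilon$ small for a given trader only by flattening the lottery or
reducing the liquidity. Whether a different resolution rule gives a better
trade-off is a natural next question.

\end{document}
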